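\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{\LARGE\bf On Simulating Virtual Gradient Queries in Empirical Risk Minimization with Well-Separated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation-based methods for empirical risk minimization, such as LPI-GD and its accelerated variants, exploit smoothness of the loss in the data by querying gradients at virtual points outside the training set. Their advantage has been proved only for small data dimension $d$. We give a black-box reduction that limits every such method. Take any sum of $n$ functions, convex or not, whose differences have bounded gradients and bounded Lipschitz Hessians. Take any $n$ points of the unit cube whose squared distances exceed a constant times the logarithm of the problem parameters and of the query budget $T$. We construct a random loss whose gradient has data derivatives of all orders bounded by one constant, and whose empirical risk is uniformly close to the given sum. Any $T$ exact adaptive queries to this loss can be simulated, up to a small total variation error, with $9T$ component gradients and no additional rounds. On such data, every method for data-smooth losses therefore yields a method of comparable cost for unstructured finite sums. As an application, we determine the randomized oracle complexity for strongly convex losses on such data up to a logarithmic factor, when the parameter dimension is polynomially large. For uniformly random data and polynomially bounded parameters, the reduction applies once $d\ge C\log n$, and this order cannot be lowered.
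\end{abstract}

\section{Introduction}\label{sec:intro}

Many estimation and learning tasks are solved by Empirical Risk Minimization (ERM). Given data $x^{(1)},\dots,x^{(n)}\in[0,1]^d$ and a loss $f:[0,1]^d\times\R^p\to\R$, one considers
\begin{equation}\label{eq:erm}
F^\star=\inf_{\theta\in\R^p}\Big[F(\theta)\triangleq\frac1n\sum_{i=1}^n f\big(x^{(i)};\theta\big)\Big].
\end{equation}
The aim is an $\varepsilon$-minimizer, $F(\hat\theta)-F^\star\le\varepsilon$, or an $\varepsilon$-stationary point, $\|\nabla F(\hat\theta)\|\le\varepsilon$. The cost is the number of evaluations of $\nabla_\theta f$.

Classical methods treat~\eqref{eq:erm} as an average of $n$ unrelated functions. For $\mu$-strongly convex losses with condition number $\sigma$, accelerated stochastic gradient descent (SGD) needs $\tilde O(\sqrt\sigma+V/(\mu\varepsilon))$ gradients, where $V$ is the gradient variance~\cite{GL}. Accelerated variance reduction needs $\tilde O(n+\sqrt{n\sigma})$~\cite{AZ}. Lower bounds for this model appear in~\cite{AB,WS}.

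Jadbabaie, Makur and Shah~\cite{JMS} observed that the loss is usually smooth in $x$ too, and that it can be queried at \emph{virtual} points outside the training set. Their method, Local Polynomial Interpolation-based Gradient Descent (LPI-GD), beats SGD for sufficiently smooth losses when $d=O(\log\log n)$. Trimbach, Nguyen and Uribe~\cite{TNU} proposed accelerated versions and left open what happens as the data dimension grows. Lee, Lu and Makur~\cite{LLM} reached $d=O(\log^{0.49}n)$ with a different interpolant and also treated nonconvex losses. These are guarantees for particular schemes. They leave room for a better scheme that profits from a very smooth loss in any dimension.

Finite-sum lower bounds do not exclude such a scheme, because they do not allow virtual queries. The classical remedy would attach each component to a bump function around its data point~\cite{Bak}. However, the gains above require a smoothness order that grows with $d$, and a loss obeying the same derivative bound at all orders is analytic. It has no bumps, so a single exact answer can carry information about every component. In numerical analysis, lower bounds without bumps are known for uniform approximation~\cite{NW} and, through squared kernels, for deterministic integration in Hilbert spaces~\cite{Vyb,KV}. Those results concern specific linear problems.

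\textit{We prove a general reduction: on well-separated data, the components of a finite sum can be encoded in an analytic loss so that virtual queries reveal no more than a proportional number of ordinary queries.} Our results are as follows.
\begin{itemize}
\item Theorem~\ref{thm:sim} constructs the loss and a simulator for its oracle. The components are arbitrary, provided their differences have bounded gradients and bounded Lipschitz Hessians. The required squared separation is logarithmic in these bounds and in the other parameters.
\item Theorem~\ref{thm:transfer} turns any algorithm for data-smooth ERM on such data into an algorithm for such finite sums, at nine times the cost and with the same number of rounds. This covers strongly convex, convex and nonconvex classes at once, up to a small slack in their constants. It applies whether or not the finite-sum complexity is known.
\item Theorem~\ref{thm:sc} applies the reduction to the setting of~\cite{TNU}. For well-separated data and polynomially large $p$, the better of the two classical accelerated methods is optimal up to a logarithm.
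\end{itemize}
Table~\ref{tab} shows the outcome at the accuracy used for comparison in~\cite{TNU}.

\begin{table}[t]
\centering
\caption{\textbf{Optimal oracle complexity at $\varepsilon=\Theta(n^{-1/2})$.} Strongly convex losses as in Section~\ref{sec:assum} with fixed constants and $\sigma\ge3$, typical uniform data, and $p$ a large polynomial in $n$.}
\label{tab}
\begin{tabular}{ccc}
\toprule
\textbf{Data dimension}&\textbf{Complexity}&\textbf{Attained by}\\
\midrule
$d=o(\log n)$&$n^{o(1)}$&Proposition~\ref{prop:low}\\
$d\ge C\log n$&$\Theta(\sqrt n)$&SGD\\
\bottomrule
\end{tabular}
\end{table}

The main new ingredient is a rank inequality, Lemma~\ref{lem:rank}. We combine it with known tools: a determinant estimate for greedy bases~\cite{DPW}, Gaussian conditioning under adaptive matrix-vector products~\cite{SER}, Whitney-type gluing on shifted grids~\cite{Chan}, and the masking of small errors by noise, familiar from cryptography.

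Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:span} proves the rank inequality, and Section~\ref{sec:sim} proves the reduction. Section~\ref{sec:acc} treats acceleration. Section~\ref{sec:diss} discusses the data dimension, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation:} We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The orthogonal projector onto a subspace $S$ is $\Pi_S$, and $\Pi_S^\perp=I-\Pi_S$. For a multi-index $s\in\mathbb Z_+^d$, $\partial_x^s$ is the corresponding derivative in the data. The symbol $\nabla$ refers to $\theta$. The letter $C$ denotes absolute constants that may change between occurrences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}\label{sec:assum}

The class $\cF(\alpha,L_1,L_2,D)$ consists of the losses with $F(0)-F^\star\le D$ that satisfy the first two conditions below.

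\subsubsection{\textbf{Curvature in the parameter}}
Each $f(x;\cdot)$ is twice continuously differentiable, and $\alpha I\preceq\nabla^2f(x;\theta)\preceq L_1I$. The number $\alpha$ may be negative. When $\alpha=\mu>0$, we put $\sigma=L_1/\mu$.

\subsubsection{\textbf{Smoothness of all orders in the data}}
There is a map $v:\R^p\to\R^p$ such that, for all $x$, $\theta$ and $s\in\mathbb Z_+^d$,
\begin{equation}\label{eq:smooth}
\big\|\partial_x^s\big[\nabla f(x;\theta)-v(\theta)\big]\big\|\le L_2 .
\end{equation}
Every data derivative of $\nabla f$ then changes by at most $L_2\min\{2,\|x-y\|_1\}$ between $x$ and $y$. So the $(\eta,2L_2)$-H\"older assumption of~\cite{JMS,TNU} holds for all $\eta>0$ simultaneously, and our lower bounds apply to each of those classes.

\subsubsection{\textbf{Separation of the data}}
The data are \emph{$\Delta$-separated} if $\|x^{(i)}-x^{(j)}\|\ge\Delta$ for all $i\ne j$. We assume this in Sections~\ref{sec:span}--\ref{sec:acc} and write
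\[
\beta=e^{-\Delta^2/600}.
\]

\subsection{Oracles}
An ERM algorithm knows the data and the constants of the class, and it may be randomized. A query is any pair $(y,\theta)\in[0,1]^d\times\R^p$, and the answer is the exact vector $\nabla f(y;\theta)$. A finite-sum algorithm for $\bar f=\frac1n\sum_{i=1}^nf_i$ can only request component gradients $\nabla f_i(\theta)$. A \emph{round} is a batch of queries chosen before any of them is answered. Only oracle calls are counted.

\subsection{Trigonometric Features}
Let $e(t)=(\cos\frac t4,\sin\frac t4)$ and $e^\perp(t)=(-\sin\frac t4,\cos\frac t4)$. Put $\cH=(\R^2)^{\otimes d}$ and define the unit vectors
\[
\psi(x)=e(x_1)\otimes\dots\otimes e(x_d),\qquad \Psi(x)=\psi(x)\otimes\psi(x).
\]
We abbreviate $\psi_i=\psi(x^{(i)})$ and $\Psi_i=\Psi(x^{(i)})$. The entries of $\Psi(x)\Psi(x)^\top$ are trigonometric polynomials with frequencies in $\{0,\pm\frac12,\pm1\}^d$. For any vector-valued polynomial $u$ of this kind, Bernstein's inequality, applied to one variable and one linear functional at a time, gives
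\begin{equation}\label{eq:bern}
\sup_{x\in\R^d}\|\partial_x^su(x)\|\le\sup_{x\in\R^d}\|u(x)\|\quad\text{for all }s.
\end{equation}

\section{The Span of Virtual Queries}\label{sec:span}

An algorithm can combine exact answers with huge coefficients, for instance to extrapolate from a tight cluster of queries. We must therefore control the whole linear span of the queried features.

For $U\subseteq[d]$, obtain $\psi_{i,U}$ from $\psi_i$ by replacing $e$ with $e^\perp$ in the factors indexed by $U$. For each $i$, these vectors form an orthonormal basis of $\cH$. Let $\kappa=\lfloor\Delta^2/192\rfloor$, so that $2^{-(\kappa+1)/2}\le\beta$. Let $P_i$ be the projector onto $\spn\{\psi_{i,U}:|U|\le\kappa\}$.

\begin{lemma}\label{lem:orth}
We have $\|P_iP_j\|\le\beta$ for $i\ne j$, and $\|\sum_iP_i\|\le1+n\beta$.
\end{lemma}
\begin{proof}
Let $Z(t)=e(t)e(t)^\top+\frac12e^\perp(t)e^\perp(t)^\top$. For $t,t'\in[0,1]$ and $\vartheta=(t'-t)/4$, the product $Z(t)Z(t')$ has the same norm as
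\[
\begin{pmatrix}\cos\vartheta&-\frac12\sin\vartheta\\ \frac12\sin\vartheta&\frac14\cos\vartheta\end{pmatrix}.
\]
Subtracting $\frac38\cos\vartheta\,\mathrm{diag}(1,-1)$ leaves a multiple of a rotation, of norm at most $\frac58$. Hence
\[
\|Z(t)Z(t')\|\le\tfrac58+\tfrac38\cos\vartheta\le1-\tfrac{\vartheta^2}{6}\le e^{-(t-t')^2/96}.
\]
The matrix $Z_i=\bigotimes_{l}Z(x^{(i)}_l)$ multiplies $\psi_{i,U}$ by $2^{-|U|}$, so $\|P_iZ_i^{-1}\|\le2^\kappa$. Therefore
\[
\|P_iP_j\|\le4^\kappa\|Z_iZ_j\|\le4^\kappa e^{-\Delta^2/96}\le\beta .
\]
Finally, $\sum_iP_i$ has the same norm as the block Gram matrix $(P_iP_j)_{i,j}$, and that norm is at most $1+n\beta$.
\end{proof}

Let $E=\R^{p+1}$, and let $R_i=\Psi_i^\top\otimes I$ map $\cH\otimes\cH\otimes E$ to $E$. The next lemma says that $N$ queries expose at most $N$ directions in total, summed over all data points, up to an exponentially small error.

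\begin{lemma}[Rank inequality]\label{lem:rank}
Let $4nN\beta\le1$. For arbitrary $y_t\in\R^d$ and $u_t\in E$, put $S=\spn\{\Psi(y_t)\otimes u_t:t\in[N]\}$. There are subspaces $E_1,\dots,E_n\subseteq E$ with $\sum_i\dim E_i\le N$ such that
\[
\dist(R_iz,E_i)\le2\sqrt N\beta\,\|z\|\quad\text{for all }z\in S,\ i\in[n].
\]
\end{lemma}
\begin{proof}
Let $V=\spn\{\psi(y_t)\otimes u_t:t\in[N]\}$ and $\tilde P_i=P_i\otimes I$. Let $r_i$ be the number of eigenvalues of $\Pi_V\tilde P_i|_V$ that exceed $1-\frac1{4N}$. Taking traces and using Lemma~\ref{lem:orth},
\[
\Big(1-\frac1{4N}\Big)\sum_ir_i\le N(1+n\beta)\le N+\frac14 .
\]
Since $(1-\frac1{4N})(N+1)\ge N+\frac12$, we get $\sum_ir_i\le N$. The remaining eigenvectors span a subspace $V_i$ of codimension $r_i$ in $V$, and
\begin{equation}\label{eq:Vi}
\|v\|\le2\sqrt N\,\|(I-\tilde P_i)v\|\quad\text{for }v\in V_i .
\end{equation}

Fix $i$ and expand $z\in S$ as $\sum_{U,U'}\psi_{i,U}\otimes\psi_{i,U'}\otimes z_{U,U'}$ with $z_{U,U'}\in E$. For disjoint $U$ and $U'$, the coefficient $z_{U,U'}$ depends only on $U\cup U'$. This is clear for each product vector $\Psi(y_t)\otimes u_t$, and it extends to $S$ by linearity. A set $U$ splits into an ordered pair of disjoint sets in $2^{|U|}$ ways, so
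\[
\|z\|^2\ge\sum_U2^{|U|}\|z_{\emptyset,U}\|^2 .
\]
Let $J_i=\psi_i^\top\otimes I\otimes I$. This map sends $S$ into $V$, and $J_iz=\sum_U\psi_{i,U}\otimes z_{\emptyset,U}$. Consequently
\begin{equation}\label{eq:high}
\|(I-\tilde P_i)J_iz\|\le2^{-(\kappa+1)/2}\|z\|\le\beta\|z\|.
\end{equation}

The subspace $S_i=\{z\in S:J_iz\in V_i\}$ has codimension at most $r_i$ in $S$. For $z\in S_i$, \eqref{eq:Vi} and~\eqref{eq:high} give $\|R_iz\|\le\|J_iz\|\le2\sqrt N\beta\|z\|$. Take $E_i=R_i(S\cap S_i^\perp)$ and decompose a general $z\in S$ orthogonally along $S_i$.
\end{proof}

The spaces $E_i$ depend on all the queries, whereas a simulator must answer each query as it arrives. The following determinant argument, adapted from~\cite{DPW}, shows that this costs only a factor of two.

\begin{lemma}\label{lem:greedy}
Let $0<\lambda\le1$. Let $v_1,v_2,\dots$ have norm at most one and lie within distance $\lambda^2/2$ of a subspace of dimension $r$. Start from $W=\{0\}$, and adjoin $v_t$ to $W$ whenever $\dist(v_t,W)>\lambda$. Then $\dim W\le2r$ at all times.
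\end{lemma}
\begin{proof}
If $r=0$, nothing is adjoined. Otherwise, suppose $2r$ vectors have been adjoined, and let $s_1\ge\dots\ge s_{2r}$ be the singular values of the matrix they form. Gram--Schmidt gives $\prod_js_j>\lambda^{2r}$. We also have $\sum_{j\le r}s_j^2\le2r$ and, by the Eckart--Young theorem, $\sum_{j>r}s_j^2\le r\lambda^4/2$. The arithmetic-geometric mean inequality yields $\prod_js_j\le2^{r/2}(\lambda^4/2)^{r/2}=\lambda^{2r}$, a contradiction.
\end{proof}

\section{Simulation of Virtual Queries}\label{sec:sim}

We can now state the main result. The reference function $f_0$ may be a known regularizer or one of the components.

\begin{theorem}[Simulation]\label{thm:sim}
There is an absolute constant $C$ with the following property. Let $T\in\mathbb N$, $M\ge1$ and $\zeta\in(0,1)$, and let the data be $\Delta$-separated with
\begin{equation}\label{eq:sep}
\Delta^2\ge C\log(2npdTM/\zeta).
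\end{equation}
Let $f_0,f_1,\dots,f_n\in C^2(\R^p)$. Suppose each $g_i=f_i-f_0$ satisfies $\|\nabla g_i\|\le M$ and $\|\nabla^2g_i\|\le M$, and has an $M$-Lipschitz Hessian. Then there is a random loss $f$, of class $C^2$ in $\theta$, such that (a)--(c) hold for every realization and all $x,\theta$, and (d) holds for its law.
\begin{itemize}
\item[(a)] $|F(\theta)-\bar f(\theta)|\le\zeta$ and $\|\nabla F(\theta)-\nabla\bar f(\theta)\|\le\zeta$.
\item[(b)] $\nabla^2f(x;\theta)$ is within $\zeta$ of the convex hull of $\nabla^2f_0(\theta),\dots,\nabla^2f_n(\theta)$.
\item[(c)] For every $s\in\mathbb Z_+^d$,
\[
\|\partial_x^s[\nabla f(x;\theta)-\nabla f_0(\theta)]\|\le\max_i\|\nabla g_i(\theta)\|+\zeta .
\]
\item[(d)] Algorithm~\ref{alg:sim} answers any $t\le T$ queries using at most $4t$ gradients of the $g_i$ and $t$ gradients of $f_0$, with no additional rounds. For every algorithm making at most $T$ queries, its runs against the oracle of $f$ and against Algorithm~\ref{alg:sim} have laws within total variation distance $\zeta$.
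\end{itemize}
\end{theorem}

The starting point is the mixture $f_0+\sum_iw_i(x)g_i$, where
\[
w_i(x)=\omega_i\langle\psi_i,\psi(x)\rangle^4,\qquad\omega_i=\Big(\sum_{j=1}^n\langle\psi_i,\psi_j\rangle^4\Big)^{-1}\le1 .
\]
Since $w_i(x)\le\psi(x)^\top P_i\psi(x)$, Lemma~\ref{lem:orth} gives, on all of $\R^d$,
\begin{equation}\label{eq:w}
w_i\ge0,\qquad\sum_iw_i\le1+n\beta,\qquad\sum_jw_i(x^{(j)})=1 .
\end{equation}
The mixture alone does not work. If the data are vertices of the cube, the weights at its center are tiny but nearly equal, so one exact query there essentially reveals $\nabla\bar f$. We add noise that is too small to affect optimization but large enough to hide the error in Lemma~\ref{lem:rank}.

Put $K=K_0\,npdTM/\zeta$, with $K_0$ a large absolute constant, and
\[
\tau=K^{-12},\qquad h=K^{-37},\qquad\lambda=K^{-105}.
\]
Choose $C$ in~\eqref{eq:sep} so that $\beta\le K^{-212}$. Then $4nT\beta\le1$, $2\sqrt T\beta\le\lambda^2/2$ and $n\beta M\le\zeta/2$.

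\subsection{The Loss}

For $j=0,\dots,p$, consider the open cubes of side $h$ centered at the points of $h(\mathbb Z^p+\frac j{p+1}\mathbf 1)$. We call them \emph{cells} and identify each with its center $a$. A cell is \emph{active} at $\theta$ if it contains $\theta$. At most $p+1$ cells are active at any point.

Each coordinate of $\theta$ is closer than $h/(2p+2)$ to a face of at most one of the $p+1$ grids. Hence some cell contains $\theta$ with at least this margin in every coordinate. In each cell, take a product of $p$ smooth one-dimensional cutoffs that is compactly supported in the cell and equals one at all points with this margin. The sum of these products lies in $[1,p+1]$. Dividing by it gives a smooth partition of unity $(\varphi_a)$ with
\begin{equation}\label{eq:pou}
\|\nabla^j\varphi_a\|\le C(K^3/h)^j,\qquad j=0,1,2 .
\end{equation}

For any $a\in\R^p$, define $u_a(\theta)=(1,(\theta-a)/h)\in E$ and
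\[
Q_a[g]=\begin{pmatrix}2g(a)/h^2&\nabla g(a)^\top/h\\ \nabla g(a)/h&\nabla^2g(a)\end{pmatrix}.
\]
Then $\frac{h^2}2u_a^\top Q_a[g]u_a$ is the second-order Taylor polynomial of $g$ at $a$.

For each cell, let $\Xi_a=(\Gamma_a+\Gamma_a^\top)/2$ act on $\cH\otimes\cH\otimes E$, where all entries of all $\Gamma_a$ are independent standard Gaussians. Put $\Xi_a(x)=(\Psi(x)\otimes I)^\top\Xi_a(\Psi(x)\otimes I)$. Call the cell \emph{good} if $\|\Xi_a(x)\|\le2K^2$ for all $x\in\R^d$.

Each entry of $\Xi_a(x)$ is a centered Gaussian of variance at most one, and it is $4\pi$-periodic in each variable. By~\eqref{eq:bern}, its supremum norm is at most twice its maximum modulus on a uniform grid with $13d$ points per period in each variable. A union bound gives
\begin{equation}\label{eq:good}
\Pr(a\text{ is not good})\le2K^2(13d)^de^{-K^2/2}\le K^{-4}.
\end{equation}

With $\phi_a=\phi_a(x,\theta)=\Psi(x)\otimes u_a(\theta)$, define
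\begin{align}
\bar B_a&=\sum_i\omega_i\,\Psi_i\Psi_i^\top\otimes Q_a[g_i],\nonumber\\
B_a&=\bar B_a+\tau\,\Xi_a\mathbf 1\{a\text{ is good}\},\nonumber\\
f(x;\theta)&=f_0(\theta)+\frac{h^2}2\sum_a\varphi_a(\theta)\,\phi_a^\top B_a\phi_a .\label{eq:loss}
\end{align}

\begin{proof}\emph{(Theorem~\ref{thm:sim}, parts (a)--(c).)}
Write $f=f_0+\sum_iw_ig_i+\cE$ with $\cE=\sum_a\varphi_a\cE_a$ and
\[
\cE_a=\sum_iw_i\Big(\tfrac{h^2}2u_a^\top Q_a[g_i]u_a-g_i\Big)+\tfrac{\tau h^2}2u_a^\top\Xi_a(x)u_a,
\]
where the last term is present only for good cells. On the cell we have $\|\theta-a\|\le h\sqrt p$. Taylor's theorem and~\eqref{eq:w} give $\|\nabla^j\cE_a\|\le CK^3(h+\tau)h^{2-j}$ there, for $j\le2$. By~\eqref{eq:pou} and the product rule,
\[
\|\nabla^j\cE\|\le CK^{10}(h+\tau)h^{2-j}\le\zeta/2\quad\text{on }\R^d\times\R^p .
\]
Part (a) follows from the last identity in~\eqref{eq:w}. Dividing the weights by $1+n\beta$ makes $f_0+\sum_iw_ig_i$ a convex combination of $f_0,\dots,f_n$. This changes its gradient and Hessian by at most $n\beta M\le\zeta/2$. We obtain (b), and also (c) for $s=0$ and all $x\in\R^d$. Inequality~\eqref{eq:bern} extends (c) to every $s$.
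\end{proof}

\subsection{The Simulator}

Since $B_a$ is symmetric, the gradient of~\eqref{eq:loss} at $(y,\theta)$ is determined by $\nabla f_0(\theta)$ and the vectors $B_a\phi_a(y,\theta)$ of the active cells. We simulate these vectors.

Consider the \emph{Gaussian experiment}, in which $B_a=\bar B_a+\tau\Xi_a$ for every cell and all these vectors are revealed. Let $S_a$ be the span of the vectors by which $B_a$ has been multiplied so far. On symmetric matrices with the Frobenius inner product, the map $X\mapsto\Pi_{S_a}^\perp X\Pi_{S_a}^\perp$ is the orthogonal projection onto the kernel of these measurements. By induction on the measurements, the matrices $\Pi_{S_a}^\perp\Xi_a\Pi_{S_a}^\perp$ are, given the past, independent standard Gaussian symmetric matrices on the spaces $S_a^\perp$; compare~\cite{SER}.

If $\phi_a\in S_a$, the product $B_a\phi_a$ is already known. Otherwise it is determined by $B_aq$, where $q=\Pi_{S_a}^\perp\phi_a/\|\Pi_{S_a}^\perp\phi_a\|$. By symmetry of $B_a$,
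\begin{equation}\label{eq:cond}
B_aq=(B_a\Pi_{S_a})^\top q+\Pi_{S_a}^\perp\bar B_aq+\tau\xi,
\end{equation}
where $\xi\sim\mathcal N\big(0,\frac12(\Pi_{S_a}^\perp+qq^\top)\big)$ given the past. The first term is known. It remains to approximate
\begin{equation}\label{eq:mean}
\bar B_aq=\sum_i\omega_i\Psi_i\otimes Q_a[g_i]R_iq
\end{equation}
with an error much smaller than $\tau$.

Treating the active cells separately would lose a factor $p+1$, so nearby cells share their work. Partition $\R^p$ into \emph{blocks}, which are cubes of side $K^5h$ in a grid with a uniformly random offset. For a cell $a$ inside the block with center $c$, we have $u_c=Au_a$, where
\[
A=\begin{pmatrix}1&0\\(a-c)/h&I\end{pmatrix},\qquad\|A\|\le1+\frac{\|a-c\|}h\le K^6 .
\]
For the cells inside this block, we replace $g_i$ by $g_i-g_i(c)$. If all cells active at a query lie in the block, this changes~\eqref{eq:loss} near the query by a function of $x$ alone. The answer is unaffected, so we may assume $g_i(c)=0$.

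For each block and each $i$, the simulator keeps a subspace $W_{c,i}\subseteq E$ with an orthonormal basis. For each basis vector $v=(v_0,v')$, it approximates $Q_c[g_i]v$ using two gradients. It does so by replacing $\nabla^2g_i(c)v'$ with $(\nabla g_i(c+hv')-\nabla g_i(c))/h$, which has error at most $Mh/2$. These values define a linear map $Y_{c,i}$ that vanishes on $W_{c,i}^\perp$ and satisfies
\begin{equation}\label{eq:fd}
\|Y_{c,i}-Q_c[g_i]\Pi_{W_{c,i}}\|\le K^2h .
\end{equation}

\begin{algorithm}[t]
\caption{Simulator of Virtual Queries}\label{alg:sim}
\begin{algorithmic}
\Require The data, $K$, and gradient oracles for $f_0,g_1,\dots,g_n$.
\State Draw the offset of the blocks. Set all $S_a$ and $W_{c,i}$ to $\{0\}$.
\For{each query $(y,\theta)$}
\State \textbf{1.} If $\theta$ is within $h$ of a face of a block, \emph{halt}: answer $0$ from now on. Otherwise let $c$ be the center of its block.
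\For{each active cell $a$ with $\phi_a(y,\theta)\notin S_a$}
\State \textbf{2.} Compute $q$ and $z=K^{-6}(I\otimes A)q$.
\State \textbf{3.} For each $i$ with $\dist(R_iz,W_{c,i})>\lambda$, adjoin $R_iz$ to $W_{c,i}$ and extend $Y_{c,i}$.
\State \textbf{4.} Set $\hat b=K^6\sum_i\omega_i\Psi_i\otimes A^\top Y_{c,i}R_iz$.
\State \textbf{5.} Sample and store a value of $B_aq$ from~\eqref{eq:cond}, with $\hat b$ in place of $\bar B_aq$. Adjoin $q$ to $S_a$.
\EndFor
\State \textbf{6.} Answer using $\nabla f_0(\theta)$ and the stored products.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}\emph{(Theorem~\ref{thm:sim}, part (d).)}

\emph{Cost.} Before halting, every active cell lies in the block of the query. Suppose that a block has received $N$ queries $(y_t,\theta_t)$. All vectors $z$ formed for it in Step~2 lie in the unit ball of $\spn\{\Psi(y_t)\otimes u_c(\theta_t):t\in[N]\}$. Lemmas~\ref{lem:rank} and~\ref{lem:greedy} give $\sum_i\dim W_{c,i}\le2N$. The block thus uses at most $4N$ gradients of the $g_i$, and we sum over the blocks. The points at which gradients are requested depend only on the offset and the queries. A batch of queries is therefore served by one batch of gradients.

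\emph{Error in one step.} The matrix $Q_a[g_i]-A^\top Q_c[g_i]A$ is $Q_a$ applied to the second-order Taylor remainder of $g_i$ at $c$. With $r=\|a-c\|\le K^6h$, its norm is at most
\[
\frac{Mr^3}{3h^2}+\frac{Mr^2}{2h}+Mr\le2K^{19}h .
\]
Moreover, $AR_iq=K^6R_iz$ and $\|Q_c[g_i]\|\le4K/h^2$. After Step~3, $\dist(R_iz,W_{c,i})\le\lambda$. From~\eqref{eq:mean} and~\eqref{eq:fd},
\begin{align*}
\|\hat b-\bar B_aq\|&\le n\Big[2K^{19}h+K^{12}\Big(K^2h+\frac{4K\lambda}{h^2}\Big)\Big]\\
&\le7K^{-17}.
\end{align*}
The noise in~\eqref{eq:cond} has covariance at least $\tau^2/2$ on $S_a^\perp$. Given the same past, the true and simulated laws of $B_aq$ are thus within total variation distance $7K^{-17}/\tau=7K^{-5}$.

\emph{Total error.} We make three comparisons.

First, the run against $f$ coincides with the Gaussian experiment unless the latter activates a cell that is not good. When a cell is first activated, its noise is independent of the past. At most $T(p+1)\le K^2$ cells are activated, so by~\eqref{eq:good} this event has probability at most $K^{-2}$.

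Second, add the halting rule of Step~1 to the Gaussian experiment. Without that rule, the queries are independent of the offset. The rule therefore changes the run with probability at most $2Tp/K^5\le2K^{-3}$.

Third, fix the offset and couple the halted Gaussian experiment with the simulator, one execution of Step~5 at a time. There are at most $K^2$ executions, so the coupling fails with probability at most $7K^{-3}$.

The three errors sum to at most $1/K\le\zeta$.
\end{proof}

\begin{remark}
The vectors $B_a\phi_a$ also determine the value of $f-f_0$ and its gradient in $x$. Suppose that in addition $|g_i|\le M$, and that the oracles for $f_0$ and the $g_i$ return values too. We can then skip the centering of $g_i$, since $\|Q_c[g_i]\|\le4K/h^2$ still holds. The same proof simulates an oracle returning $f$ and its full gradient in $(x,\theta)$, at the same cost.
\end{remark}

\subsection{From ERM Algorithms to Finite-Sum Algorithms}

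\begin{theorem}\label{thm:transfer}
Let $M\ge\max\{1,L_2,L_1-\alpha\}$ and $\zeta\in(0,1)$, and assume~\eqref{eq:sep}. Suppose that an algorithm makes at most $T$ queries and, for every loss in $\cF(\alpha,L_1,L_2,D)$, finds an $\varepsilon$-minimizer with probability at least $\pi$.

Then a finite-sum algorithm with at most $9T$ component gradients, and no more rounds, finds an $(\varepsilon+2\zeta)$-minimizer of $\bar f$ with probability at least $\pi-\zeta$. This holds for all $f_1,\dots,f_n$ with $(M/2)$-Lipschitz Hessians such that
\begin{gather*}
(\alpha+\zeta)I\preceq\nabla^2f_i\preceq(L_1-\zeta)I,\\
\|\nabla f_i-\nabla f_1\|\le L_2-\zeta,\qquad\bar f(0)-\inf\bar f\le D-2\zeta .
\end{gather*}
The same is true with stationary points in place of minimizers.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:sim} with $f_0=f_1$. By (a)--(c), every realization of $f$ lies in $\cF(\alpha,L_1,L_2,D)$. By (a), an $\varepsilon$-solution of either kind for $F$ is an $(\varepsilon+2\zeta)$-solution for $\bar f$. The latter event depends only on the output. By (d), its probability drops by at most $\zeta$ when the algorithm runs against the simulator. A gradient of $g_i$ costs two component gradients, so the total is at most $8T+T$.
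\end{proof}

In the other direction, each loss in the class defines components $f_i=f(x^{(i)};\cdot)$ with the same curvature bounds and with $\|\nabla f_i-\nabla f_1\|\le2L_2$. Thus, apart from constants, the slack $\zeta$ and the Lipschitz condition on Hessians, the two problems are equivalent. Of the infinitely many bounds in~\eqref{eq:smooth}, only the one with $s=0$ is of use in the worst case.

\section{Limits of Acceleration}\label{sec:acc}

To obtain an explicit rate, we need a hard finite sum that meets the hypotheses of Theorem~\ref{thm:sim}. The following one uses established ideas: a maximum of shifted linear forms~\cite{NY}, local smoothing~\cite{GN}, and independent random chains~\cite{WS}. We give the proof because we need bounds on the gradients and third derivatives.

\begin{lemma}\label{lem:hard}
Let $m\in[n]$, $k\in\mathbb N$ and $f_0(\theta)=\|\theta\|^2$. In some dimension $p\le C(mk^2)^4$, there are random smooth functions $f_i=f_0+g_i$ such that $\bar f(0)-\min\bar f\le20$,
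\begin{gather*}
\|\nabla g_i\|\le96\sqrt{mk},\\
\tfrac32I\preceq\nabla^2f_i\preceq\big(\tfrac52+256mk^2\,\mathbf 1\{k>1\}\big)I,
\end{gather*}
and the Hessians are $(2mk)^C$-Lipschitz. Any algorithm using at most $mk/2$ gradients of the $g_i$ has $\bar f(\hat\theta)-\min\bar f\ge4$ with probability at least $9/10$.
\end{lemma}
\begin{proof}
Put $b=8\sqrt{k/m}$, $\gamma=b/(16k^2)$ and $G=16\sqrt{mk}$. Let $\xi_1,\dots,\xi_k$ be independent, with a fixed smooth even density that is supported in $[-\frac14,\frac14]$ and bounded by $4$. Define
\[
\Phi(z)=\mathbb E\max_{r\in[k]}\,(z_r-r\gamma+\gamma\xi_r).
\]
This function is smooth, convex and $1$-Lipschitz, and $\Phi(t\mathbf 1)=t-\gamma$. Its $r$th partial derivative is the probability that term $r$ is the largest. Hence its Hessian has nonpositive off-diagonal entries, zero row sums, and diagonal entries at most $4/\gamma$. So $\|\nabla^2\Phi\|\le8/\gamma$, and $\nabla^2\Phi=0$ if $k=1$. Differentiating the density twice bounds all third partial derivatives by $C/\gamma^2$.

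For $j\in[m]$ and $r\in[k]$, let $v_{j,r}$ have independent entries $\pm p_0^{-1/2}$ on its own set of $p_0$ coordinates, so that $p=mkp_0$. Put $\Phi_j(\theta)=\Phi\big((\langle v_{j,r},\theta\rangle)_{r}\big)$. Form $m$ disjoint groups of $\lfloor n/m\rfloor$ indices, and let $\nu=\lfloor n/m\rfloor/n\ge1/(2m)$. Set
\[
g_i(\theta)=\frac b\nu\,\chi(\|\theta\|/\rho)\,\Phi_j(\theta)\quad\text{for $i$ in group $j$},
\]
and $g_i=0$ for the remaining indices. Here $\chi$ is a fixed smooth nonincreasing cutoff, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. The radius $\rho$ is a large constant multiple of $G$.

Since $b/\nu\le G$, we have $\|\nabla g_i\|\le6G$. Derivatives of the cutoff contribute at most $CG/\rho\le\frac12$ to the Hessian. As $8G/\gamma=256mk^2$, the stated derivative bounds follow.

Let $\theta_j$ collect the coordinates of group $j$. For $\|\theta\|\le\rho$ we have $\bar f=\sum_jH_j$, where $H_j=\|\theta_j\|^2+b\Phi_j$ depends only on $\theta_j$. For $\|\theta\|>\rho$, both $\bar f$ and $\sum_jH_j$ are at least $\|\theta\|^2-8\sqrt k\|\theta\|-4>0$. Evaluating at $\theta_j=-\frac b{2k}\sum_rv_{j,r}$, and using $\Phi(z)\ge\frac1k\sum_rz_r-k\gamma$, gives
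\[
-20/m\le\min H_j\le-16/m .
\]
Thus $\min\bar f=\sum_j\min H_j\in[-20,-16]$, while $\bar f(0)\le0$.

Now consider a reference oracle that answers the $r$th query to group $j$ using only the first $\min\{r,k\}$ terms of the maximum. Against this oracle, the vectors not yet used are independent of the past. For such a vector $v$ and a query or output $\theta$ with $\|\theta\|\le2\rho$, Hoeffding's inequality gives
\[
\Pr\big(|\langle v,\theta\rangle|>\gamma/8\big)\le2e^{-p_0\gamma^2/(512\rho^2)}.
\]
With $p_0=\lceil Cm^2k^4\log(2mk)\rceil$, the probability that any of these events occurs is at most $1/10$.

Suppose none occurs. At the $r$th query to a group, if $\|\theta\|\le2\rho$, term $r$ exceeds every later term by at least $\gamma/4$. If $\|\theta\|>2\rho$, both oracles return zero. So the true and reference runs coincide.

An output with $\|\hat\theta\|>\rho$ has error at least $16$. Otherwise, note that at least $m/2$ groups received fewer than $k$ queries. For each of them $v_{j,k}$ is unused, so $H_j(\hat\theta)\ge-b(k+\frac18)\gamma\ge-8/m$. Each such group contributes at least $8/m$ to the error.
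\end{proof}

\begin{theorem}\label{thm:sc}
Let $\sigma=L_1/\mu\ge3$, $D\ge21\varepsilon$ and $p\ge C(n+\sigma)^4$. Let the data be $\Delta$-separated with $\Delta^2\ge C\log(nd\sigma)$. Any randomized algorithm that finds an $\varepsilon$-minimizer with probability at least $2/3$ for every loss in $\cF(\mu,L_1,L_2,D)$ needs
\begin{equation}\label{eq:rate}
\Omega\Big(\sqrt\sigma+\min\Big\{\frac{L_2^2}{\mu\varepsilon},\ n+\sqrt{n\sigma}\Big\}\Big)
\end{equation}
queries. Methods that query only the training points attain this rate up to a factor $O(\log(D/\varepsilon))$.
\end{theorem}
\begin{proof}
Rescale $f$ and $\theta$ so that $\mu=\varepsilon=1$. It suffices to work in the dimension of Lemma~\ref{lem:hard}, since extra coordinates $\theta'$ can be given the known loss $\|\theta'\|^2$.

First take $m=1$ and $k=\max\{1,\lfloor\sqrt{\sigma/300}\rfloor\}$. The loss $f(x;\theta)=f_1(\theta)$ does not depend on $x$ and lies in the class. Lemma~\ref{lem:hard} gives the bound $\Omega(\sqrt\sigma)$. This proves~\eqref{eq:rate} when $L_2^2<10^4$.

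Otherwise, put $X=L_2^2/10^4$, $m=\min\{n,\lfloor X\rfloor\}$ and
\[
k=\max\Big\{1,\Big\lfloor\min\Big\{\frac Xm,\sqrt{\frac\sigma{300m}}\Big\}\Big\rfloor\Big\}.
\]
Then $mk\le X$, $mk^2\le n+\sigma$ and $mk=\Omega(\min\{L_2^2,n+\sqrt{n\sigma}\})$. Apply Theorem~\ref{thm:sim} to the functions of Lemma~\ref{lem:hard}, with $\zeta=1/10$, $T=mk$ and $M=(2mk)^C$. Our separation hypothesis implies~\eqref{eq:sep}. By (a)--(c), the resulting loss lies in $\cF(1,\sigma,L_2,21)$.

Suppose an algorithm needed at most $mk/8$ queries. Run against the simulator, it would use at most $mk/2$ gradients of the $g_i$. It would reach error $1+2\zeta<4$ on $\bar f$ with probability at least $\frac23-\frac1{10}$. This contradicts Lemma~\ref{lem:hard}.

For the upper bound, the case $s=0$ of~\eqref{eq:smooth} bounds the variance of a sampled gradient by $L_2^2$. Expected error $\varepsilon/3$ is reached with $O(\sqrt\sigma\log(D/\varepsilon)+L_2^2/(\mu\varepsilon))$ gradients by~\cite{GL}, and with $O((n+\sqrt{n\sigma})\log(D/\varepsilon))$ gradients by~\cite{AZ}. Markov's inequality completes the proof.
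\end{proof}

\section{Discussion on the Data Dimension}\label{sec:diss}

Separation is typical in logarithmic dimension. Suppose the data are independent, each with a density at most $\Lambda^d$; the uniform distribution has $\Lambda=1$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/d})^d$. So the data are $\sqrt d/(9\Lambda)$-separated with probability at least $1-n^22^{-d}$. If $\Lambda$ is fixed and $p$, $T$, $M$ and $1/\zeta$ are polynomial in $n$, then~\eqref{eq:sep} holds once $d$ exceeds a constant multiple of $\log n$. That constant depends only on $\Lambda$ and these polynomials.

Below logarithmic dimension, smoothness does help. This follows from the classical idea of positive cubature~\cite{Tch}.

\begin{proposition}\label{prop:low}
Let $d=o(\log n)$ and $D\ge\varepsilon$, and let $L_2^2/(\mu\varepsilon)$ be at most polynomial in $n$. For any data, a deterministic algorithm finds an $\varepsilon$-minimizer for every loss in $\cF(\mu,L_1,L_2,D)$ with $n^{o(1)}\sqrt\sigma\log(2D/\varepsilon)$ queries.
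\end{proposition}
\begin{proof}
Let $\delta=\min\{L_2,\sqrt{\mu\varepsilon}/2\}$ and $r=\lceil ed+\log_2(2L_2/\delta)\rceil=O(\log n)$. By Carath\'eodory's theorem, some probability measure on at most $\binom{d+r}d$ data points has the same moments of degree at most $r$ as the data. Its support has size $n^{o(1)}$, because $\log\binom{d+r}d\le d\log(e+er/d)=o(\log n)$.

Let $\tilde F$ be the risk under this measure. It is $\mu$-strongly convex and $L_1$-smooth. Taylor expansion in $x$ about the center of the cube gives
\[
\|\nabla F-\nabla\tilde F\|\le2L_2\frac{(d/2)^{r+1}}{(r+1)!}\le\delta .
\]
Let $\theta^\star$ minimize $F$. Then $F(\theta)-F^\star\le\tilde F(\theta)-\min\tilde F+\delta\|\theta-\theta^\star\|$, and strong convexity yields
\[
F(\theta)-F^\star\le2\big(\tilde F(\theta)-\min\tilde F\big)+2\delta^2/\mu .
\]
The same inequality holds with $F$ and $\tilde F$ exchanged, so the initial gap of $\tilde F$ is at most $3D$. Nesterov's method~\cite{Nes} minimizes $\tilde F$ to accuracy $\varepsilon/4$ in $O(\sqrt\sigma\log(2D/\varepsilon))$ iterations, which suffices.
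\end{proof}

Together with Lemma~\ref{lem:hard}, Proposition~\ref{prop:low} shows that the conclusion of Theorem~\ref{thm:sim} fails when $d=o(\log n)$. The order $\log n$ is therefore the correct threshold for the reduction.

These are worst-case and asymptotic statements. The constant in~\eqref{eq:sep} is very large, and we have not tried to optimize it. The results say nothing against interpolation on clustered data, or for losses with further known structure such as least squares.

\section{Conclusions and Future Work}\label{sec:concl}

We reduced finite-sum optimization, for components whose differences have bounded gradients and bounded Lipschitz Hessians, to ERM with an infinitely smooth loss on any well-separated data set. The reduction preserves the number of rounds, and it preserves the number of gradients up to a constant factor. For uniformly random data and polynomially bounded parameters, the worst-case benefit of smoothness in the data ends at dimension of order $\log n$.

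Three questions remain. The first is whether Lipschitz gradients suffice in Theorem~\ref{thm:sim}, without continuity of the Hessians. The second is the exact complexity when $d/\log n$ is a small constant. The third is whether, for general data, a metric entropy of the training set plays the role of the number of components.

\end{document}
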